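# A MAXIMUM PRINCIPLE FOR ALMOST-PERIODIC MOTIONS WITHOUT EXPONENTIAL DICHOTOMY

Claude

*Autonomous unpublished manuscript*

The maximum principle for almost-periodic (a.p.) optimal control problems was obtained by Ivanov [1] under the assumption that the variational system has an exponential dichotomy. This assumption is removed here, with no controllability assumption in its place, provided the frequencies allowed in the controls include those of the data and of the optimal motion. Ordinary and convexified problems are treated together, with constraints on mean values and phase constraints. Either the optimal process has a bounded multiplier in which the coefficients of the functionals do not all vanish, or a limit of its shifts has a non-zero bounded multiplier in which they do. For arbitrary sets of frequencies an asymptotic principle is proved, which contains the theorem of [1]. For problems without constraints, with a Bohr a.p. control and a non-cyclic group of frequencies, the absence of multipliers of the second kind is shown to be necessary and sufficient for the normal principle to hold, with a bounded adjoint function, for every cost.

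**1.** We write $\|\varphi\|\doteq\sup_t|\varphi(t)|$ and

$$\|\varphi\|_S\doteq\sup_{t\in R}\int_t^{t+1}|\varphi(s)|\,ds,\qquad M\{\varphi\}\doteq\lim_{T\to\infty}\frac1T\int_0^T\varphi(t)\,dt$$

For an additive group $\Gamma\subseteq R$, let $B_\Gamma$ and $S_\Gamma$ be the closures, in the norms $\|\cdot\|$ and $\|\cdot\|_S$, of the trigonometric polynomials with exponents in $\Gamma$. These are the Bohr and Stepanov a.p. functions whose Fourier exponents lie in $\Gamma$ [2, 3]. Their values are real scalars, vectors or matrices, according to context. Lipschitz functions of elements of $S_\Gamma$, and products of bounded elements, belong to $S_\Gamma$. Also $M\{|\varphi|\}\le\|\varphi\|_S$.

Let $V\subseteq R^n$ be open and let $U$ be a compact subset of a Euclidean space. We are given functions

$$F=(f,f_0,\dots,f_l):R\times V\times U\to R^n\times R^{l+1},\qquad h:R\times V\to R^r$$

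satisfying the following condition, which is the one imposed in [1].

(A) The functions $F,h,F'_x,h'_x$ are continuous, and are Bohr a.p. in $t$ uniformly on $K\times U$ for each compact $K\subset V$.

These functions are then bounded and uniformly continuous on $R\times K\times U$ [3].

Fix a group $\Delta\subseteq R$. Let $\mathrm{rpm}(U)$ be the set of probability measures on $U$, and let $\langle\nu,\phi\rangle\doteq\int_U\phi\,d\nu$. The set $D_2(\Delta)$ of *convexified controls* consists of the maps $\mu:R\to\mathrm{rpm}(U)$ such that $\langle\mu(\cdot),\phi\rangle\in S_\Delta$ for all $\phi\in C(U)$. The subset $D_1(\Delta)$ of *ordinary controls* consists of the maps $\delta_{u(\cdot)}$ with $u\in S_\Delta$, $u(t)\in U$. If $\varphi(t,u)$ is Bohr a.p. uniformly in $u$, with exponents in $\Gamma\supseteq\Delta$, then $\langle\mu(t),\varphi(t,u)\rangle$ belongs to $S_\Gamma$. Indeed, $\varphi$ is a uniform limit of sums $\sum\varphi(t,v_i)\phi_i(u)$, where $\{\phi_i\}$ is a partition of unity.

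A *process* is a pair $z=(x,\mu)$ in which $x$ is a Bohr a.p. solution of

$$\dot x=\langle\mu(t),f(t,x,u)\rangle\tag{1.1}$$

and the closure of $x(R)$ lies in $V$. Put $J_i(z)\doteq M\{\langle\mu(t),f_i(t,x(t),u)\rangle\}$ and

$$\rho(z,z')\doteq\|x-x'\|+\sup_t\int_t^{t+1}|\mu(s)-\mu'(s)|(U)\,ds$$

*Definition 1.1.* Consider, over the processes with $\mu\in D$, the problem

$$J_0\to\inf;\qquad J_i\le0\ \ (1\le i\le k),\qquad J_i=0\ \ (k<i\le l),\qquad h(t,x(t))\le0\ \ (t\in R)\tag{1.2}$$

It is *convexified* if $D=D_2(\Delta)$, and *ordinary* if $D=D_1(\Delta)$. In the ordinary case we always assume $\Delta\ne\{0\}$. A process satisfying the constraints is a *local solution* if it minimizes $J_0$ among such processes in some $\rho$-neighbourhood of itself.

The convexified problem with $l=r=0$ is the subject of [1]. Constraints on the means were added in [4–6], where, as far as we know, the dichotomy hypothesis is retained. Pennequin [7] obtained a weak Pontryagin principle in a different setting, the space of harmonic synthesis. The periodic case, which reduces to a finite interval, is treated in [8]. No such reduction is available for (1.2), since a variation on a finite interval destroys almost periodicity and leaves the means unchanged. In [1] the dichotomy guarantees that each varied control has an a.p. motion. Without it there may be no such motion, and so we shall vary the motion and the control together.

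Several of our tools are adapted from known ones: the Lyusternik–Graves iteration in the conic form due to Robinson [9], chattering controls [10], Friedrichs' commutator argument and Favard's method of least norm [11]. Testing a linear system by the bounded solutions of its limit systems goes back to [11, 12]. An adjoint test of this kind for linear a.p. equations was recently given by Liang [13], who also builds a.p. functions from truncated bounded solutions, as we do in Sec. 5.

**2.** Let $z^\circ=(x^\circ,\mu^\circ)$ be a process satisfying the constraints. From now on $\Gamma$ is the group generated by $\Delta$ and the Fourier exponents of $F$, $h$ and $x^\circ$. The condition

$$\Gamma=\Delta\tag{2.1}$$

holds automatically when the frequencies of the controls are unrestricted ($\Delta=R$). Put $F^\circ(t,u)\doteq F(t,x^\circ(t),u)$, $h^\circ(t)\doteq h(t,x^\circ(t))$ and

$$A(t)\doteq\langle\mu^\circ(t),f'_x(t,x^\circ(t),u)\rangle,\quad a_i(t)\doteq\langle\mu^\circ(t),f'_{ix}(t,x^\circ(t),u)\rangle,\quad b(t)\doteq h'_x(t,x^\circ(t))$$

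Let $\Lambda$ be the set of rows $\lambda=(\lambda_0,\dots,\lambda_l)$ with $\lambda_0,\dots,\lambda_k\ge0$, and let $\lambda a\doteq\sum\lambda_ia_i$. The Pontryagin function along $x^\circ$ is

$$H(t,\nu,p,\lambda)\doteq\Big\langle\nu,\;pf^\circ(t,u)-\sum_{i=0}^l\lambda_if_i^\circ(t,u)\Big\rangle,\qquad p\in R^{n*}$$

(In [1] it is printed with the opposite sign. Inequality (4.1) of that paper corresponds to the sign used here.)

*Definition 2.1.* Consider triples $(\lambda,p,\eta)$, where $\lambda\in\Lambda$, the function $p:R\to R^{n*}$ is right-continuous and of locally bounded variation, and $\eta$ is a row of $r$ non-negative Radon measures on $R$. Such a triple is a *multiplier* of $z^\circ$ if

$$dp=(-pA+\lambda a)\,dt+d\eta\,b\tag{2.2}$$

$$\max_{\nu\in\mathrm{rpm}(U)}H(t,\nu,p(t),\lambda)=H(t,\mu^\circ(t),p(t),\lambda)\quad\text{for almost all }t\tag{2.3}$$

$$\lambda_iJ_i(z^\circ)=0\ \ (1\le i\le k),\qquad\operatorname{supp}\eta_i\subseteq\{t:h_i^\circ(t)=0\}\ \ (1\le i\le r)\tag{2.4}$$

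It is *bounded* if $\|p\|<\infty$ and $\sup_t|\eta|([t,t+1])<\infty$, where $|\eta|\doteq\sum\eta_i$.

Let $\omega^\circ\doteq(F,h,x^\circ,\mu^\circ)$, and denote by $\omega_s$ the result of replacing $t$ by $t+s$ in a collection $\omega$ of this type. Convergence of collections means that $F,h,F'_x,h'_x$ converge uniformly on each $R\times K\times U$, that $x$ converges uniformly, and that every $\langle\mu,\phi\rangle$ converges in $\|\cdot\|_S$. This convergence is given by a shift-invariant metric. By Bochner's criterion and a diagonal argument, the closure $\Omega$ of $\{\omega^\circ_s\}$ is compact. Its elements will be called *limit processes*. If $\omega^\circ_{s_j}\to\omega$, then $\omega_{-s_j}\to\omega^\circ$, so every orbit is dense in $\Omega$.

The notation above and Definition 2.1 apply to each $\omega\in\Omega$, and the values $J_i$ do not depend on $\omega$. The functions $F^\circ,h^\circ,b$ depend continuously on $\omega$ in the uniform norm, and $A,a_i,\langle\mu^\circ,F^\circ\rangle$ do so in $\|\cdot\|_S$. All of them are uniformly bounded.

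*Definition 2.2.* The process $z^\circ$ is *singular* if some limit process has a non-zero bounded multiplier with $\lambda=0$.

This property does not depend on $f_0,\dots,f_l$.

*Theorem 2.1.* Let $z^\circ$ be a local solution of the ordinary or the convexified problem (1.2), and let (2.1) hold. Then:

(a) some limit process has a non-zero bounded multiplier;

(b) if $z^\circ$ is not singular, then $z^\circ$ itself has a bounded multiplier with $\lambda\ne0$ (so that one can take $\lambda_0=1$ when $l=0$);

(c) if there are no phase constraints ($r=0$), then $z^\circ$ has a non-zero, possibly unbounded, multiplier, whether it is singular or not.

Condition (2.1) cannot be omitted from this theorem (Remark 5.1). Without it the following assertion holds.

*Theorem 2.2.* Let $z^\circ$ be a local solution of the ordinary or the convexified problem (1.2). Then there are $\lambda^j\in\Lambda$ and trigonometric polynomials $p^j$ and $\eta^j\ge0$, with exponents in $\Gamma$, such that $|\lambda^j|+M\{|p^j|+|\eta^j|\}=1$ and, as $j\to\infty$,

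$$M\{|\dot p^j+p^jA-\lambda^ja-\eta^jb|\}\to0\tag{2.5}$$

$$\sup_{\nu\in D_2(\Delta)}M\{H(t,\nu(t),p^j,\lambda^j)-H(t,\mu^\circ(t),p^j,\lambda^j)\}\to0\tag{2.6}$$

$$\sum_{i=1}^k\lambda_i^jJ_i(z^\circ)+M\{\eta^jh^\circ\}\to0\tag{2.7}$$

*Remark 2.1.* This contains Theorem 2.2 of [1], for every $\Delta$. Let $r=0$ and let $\dot y=Ay$ have an exponential dichotomy. For Stepanov a.p. $\varphi$, the equation $\dot p=-pA+\varphi$ has a unique bounded solution, which is Bohr a.p. The exponential bound on the Green function gives

$$\|p\|\le c\|\varphi\|_S,\qquad M\{|p|\}\le cM\{|\varphi|\}\tag{2.8}$$

Pass to a subsequence with $\lambda^j\to\lambda$, and let $p$ correspond to $\varphi=\lambda a$. By (2.5) and (2.8), $M\{|p^j-p|\}\to0$. The normalization forces $\lambda\neq0$, and (2.6) becomes the maximum principle in the mean of [1].

The function $p$ in Theorem 2.1(b) need not be a.p. (Remark 5.3), but it can be chosen a.p. under a condition much weaker than dichotomy. Put

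$$g(t,u)\doteq f^\circ(t,u)-\dot x^\circ(t),\qquad W(t)\doteq\big\langle\mu^\circ(t),\;gg^*+d(u)\,(f^\circ)'_u\,((f^\circ)'_u)^*\big\rangle$$

where $d(u)$ is the distance from $u$ to the complement of $U$. The second term is included only if $F'_u$ exists for interior $u$ and extends to a function with the properties listed in (A). For $\omega\in\Omega$, let $\mathcal N(\omega)$ be the space of bounded solutions of $\dot q=-qA$ such that $qW=0$ almost everywhere, where $A$ and $W$ are those of $\omega$.

*Theorem 2.3.* Under the conditions of Theorem 2.1, let $r=0$. Suppose that $z^\circ$ is not singular and that $\inf_t|q(t)|>0$ for all non-zero $q\in\mathcal N(\omega)$, $\omega\in\Omega$. Then $z^\circ$ has a multiplier with $\lambda\ne0$ and $p\in B_\Delta$. Both suppositions hold if $\mathcal N(\omega)=\{0\}$ for all $\omega$, and this is so in each of the following cases:

(a) the system $\dot y=A(t)y$ of $z^\circ$ has an exponential dichotomy;

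(b) the system $\dot y=A(t)y+W(t)v$, $v\in R^n$, of $z^\circ$ is controllable on at least one bounded interval.

For example, take the oscillator $\ddot x=\varphi(t,x,\dot x)+u$, with $U$ an interval and the $f_i$ smooth in $u$ in the above sense. Case (b) occurs, whatever the behaviour of the variational system, as soon as an ordinary optimal control takes interior values on a set of positive measure. Indeed, if $qW=0$, then $q_2$, $\dot q_2$ and therefore $q_1$ vanish almost everywhere on that set.

**3.** In this section $z^\circ$ is a local solution, and (2.1) is not assumed. Subtracting a constant from $f_0$, we arrange that $J_0(z^\circ)=0$. Fix $\rho_0>0$ so that the closed $\rho_0$-neighbourhood $K$ of $x^\circ(R)$ lies in $V$.

Let $X$ be the space of locally absolutely continuous $y\in B_\Gamma$ with $\dot y\in S_\Gamma$. Let $Y\doteq S_\Gamma\times R^{l+1}\times B_\Gamma$, with the maximum norm, and

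$$P\doteq\{(y,\nu)\in X\times D_2(\Delta):\|y\|\le1\}$$

$$Q\doteq\{(0,\beta,\varphi)\in Y:\ \beta_0,\dots,\beta_k\ge0,\ \ \beta_{k+1}=\dots=\beta_l=0,\ \ \varphi\ge0\}$$

For pairs $z=(x,\mu)\in X\times D_2(\Delta)$ with $\|x-x^\circ\|\le\rho_0$, which need not satisfy (1.1), and for $(y,\nu)\in P$, define the following elements of $Y$:

$$\Phi(z)\doteq\big(\dot x-\langle\mu,f(t,x,u)\rangle,\ \ (J_i(z))_{i=0}^l,\ \ h(t,x)\big)$$

$$\mathcal L(y,\nu)\doteq\big(\dot y-Ay-\langle\nu-\mu^\circ,f^\circ\rangle,\ \ (M\{a_iy+\langle\nu-\mu^\circ,f_i^\circ\rangle\})_{i=0}^l,\ \ by\big)$$

Then $-\Phi(z^\circ)\in Q$, and $\mathcal L(P)$ is a convex set containing zero.

*Lemma 3.1.* For each $\epsilon>0$ there is $\rho_1\in(0,\min(1,\rho_0/6))$ with the following property. If $z\in X\times D$, $\rho(z,z^\circ)<\rho_1$, $0<\theta<\rho_1$ and $(y,\nu)\in P$, then there is $z'\in X\times D$ such that

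$$\rho(z',z)\le5\theta,\qquad\|\Phi(z')-\Phi(z)-\theta\mathcal L(y,\nu)\|\le\epsilon\theta\tag{3.1}$$

*Proof.* We may suppose that $\nu=\sum\alpha_i(t)\delta_{v_i}$ is a finite sum with $\alpha_i\in B_\Delta$, $\alpha_i\ge0$, $\sum\alpha_i=1$. To see this, take a fine partition of unity $\{\phi_i\}$ on $U$ and points $v_i\in\operatorname{supp}\phi_i$, and let $\alpha_i$ be the moving averages of $\langle\nu,\phi_i\rangle$ over a short interval. This changes $\mathcal L(y,\nu)$ as little as we please.

Put $\tilde z=(\tilde x,\tilde\mu)\doteq(x+\theta y,\ \mu+\theta(\nu-\mu))$. Then $\rho(\tilde z,z)\le3\theta$ and

$$\langle\tilde\mu,F(t,\tilde x,u)\rangle-\langle\mu,F(t,x,u)\rangle=\theta\Big\langle\mu,\int_0^1F'_x(t,x+s\theta y,u)\,ds\Big\rangle y+\theta\langle\nu-\mu,F(t,\tilde x,u)\rangle$$

On the right, replace $\mu$ by $\mu^\circ$ and the phase arguments by $x^\circ$. Since $F$ and $F'_x$ are bounded and uniformly continuous, the error in $\|\cdot\|_S$ is $\theta\,o(1)$ as $\rho_1\to0$, uniformly in $z,\theta,y,\nu$. The function $h$ is treated in the same way in the uniform norm. Hence, for small $\rho_1$, the pair $\tilde z$ satisfies (3.1) with $\epsilon/2$. This settles the convexified case.

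Now let $D=D_1(\Delta)$. There are arbitrarily small $\tau>0$ with $2\pi/\tau\in\Delta$. In each cell $[m\tau,(m+1)\tau)$, mark off from the left end consecutive intervals of lengths $\tau\theta\alpha_i(m\tau)$. Let $\chi_i$ be the characteristic function of the union of the $i$th intervals.

We check that $\chi_i\in S_\Delta$. Let $s(t)$ be the fractional part of $t/\tau$. For $\beta\in B_\Delta$, the function $\varphi(t)=s(t)-\beta(t-\tau s(t))$ belongs to $S_\Delta$. This is clear when $\beta$ is a trigonometric polynomial, and follows in general by approximation. Since $\varphi$ has slope $1/\tau$ in every cell, the characteristic function of $\{\varphi<0\}$ is a limit in $\|\cdot\|_S$ of Lipschitz functions of $\varphi$. Each $\chi_i$ is a difference of two such characteristic functions.

Consequently $\mu'\doteq\mu+\sum\chi_i(\delta_{v_i}-\mu)\in D_1(\Delta)$. In any unit interval it differs from $\mu$ on a set of measure at most $\theta(1+2\tau)$. Further,

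$$\zeta\doteq\langle\mu'-\tilde\mu,F(t,\tilde x,u)\rangle=\sum(\chi_i-\theta\alpha_i)\varphi_i,\qquad\varphi_i\doteq\langle\delta_{v_i}-\mu,F(t,\tilde x,u)\rangle\in S_\Gamma$$

where the $\varphi_i$ do not depend on $\tau$. We have

$$\sup_{t\in R,\ 0\le s\le1}\Big|\int_t^{t+s}\zeta(t')\,dt'\Big|\to0\qquad(\tau\to0)\tag{3.2}$$

For bounded uniformly continuous $\varphi_i$ this follows by integrating cell by cell. The general case follows by approximation in $\|\cdot\|_S$, because $|\chi_i-\theta\alpha_i|\le1$.

Let $\zeta^f$ consist of the first $n$ components of $\zeta$, and put $\xi(t)\doteq\int_{-\infty}^te^{s-t}\zeta^f(s)\,ds$. Then $\xi\in X$ and $\dot\xi=\zeta^f-\xi$. By (3.2), $M\{\zeta\}\to0$ and, after integration by parts, $\|\xi\|\to0$. For $z'\doteq(\tilde x+\xi,\mu')$, the first component of $\Phi(z')-\Phi(\tilde z)$ equals

$$-\xi-\langle\mu',f(t,\tilde x+\xi,u)-f(t,\tilde x,u)\rangle$$

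and the other two are $O(\|\xi\|+|M\{\zeta\}|)$. Thus (3.1) holds for small $\tau$.

*Lemma 3.2.* The closure of the convex set $C\doteq\Phi(z^\circ)+\mathcal L(P)+Q$ contains no ball centred at zero.

*Proof.* Suppose it contains the closed ball of radius $\delta$. Take $\rho_1$ from Lemma 3.1 with $\epsilon=\delta/8$. Let $e\doteq(0,(1,0,\dots,0),0)\in Y$, let $\gamma>0$ be small, and put $\theta_j\doteq2^{-j}\gamma/\delta$. Starting from $z_0=z^\circ$, $q_0=-\Phi(z^\circ)$, we construct $z_j\in X\times D$ and $q_j\in Q$ such that

$$w_j\doteq\Phi(z_j)+q_j+\gamma e,\qquad\|w_j\|\le\delta\theta_j,\qquad\rho(z_{j+1},z_j)\le5\theta_j$$

Suppose $z_j,q_j$ have been found. Then $\rho(z_j,z^\circ)\le10\gamma/\delta<\rho_1$. Choose $(y,\nu)\in P$ and $q\in Q$ with

$$\|\Phi(z^\circ)+\mathcal L(y,\nu)+q+w_j/\theta_j\|\le\delta/8$$

Let $z_{j+1}$ be given by Lemma 3.1 with $\theta=\theta_j$, and let $q_{j+1}\doteq(1-\theta_j)q_j+\theta_jq$. Then

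$$\begin{aligned}w_{j+1}={}&[\Phi(z_{j+1})-\Phi(z_j)-\theta_j\mathcal L(y,\nu)]\\&+\theta_j[\Phi(z^\circ)+\mathcal L(y,\nu)+q+w_j/\theta_j]-\theta_j[\Phi(z^\circ)+q_j]\end{aligned}$$

The last bracket equals $w_j-\gamma e-\Phi(z_j)+\Phi(z^\circ)$, and its first component is zero. The other components of $\Phi$ are Lipschitz with respect to $\rho$, with some constant $c$. The norm of this bracket is therefore at most $2\gamma+10c\gamma/\delta$, which is less than $\delta/4$ for small $\gamma$. Hence $\|w_{j+1}\|\le\delta\theta_j/2$, and the construction continues.

The functions $x_j$ converge uniformly to some $x\in B_\Gamma$. The series $\sum|\mu_{j+1}(t)-\mu_j(t)|(U)$ converges almost everywhere and in $\|\cdot\|_S$. So the $\mu_j(t)$ converge in variation to probability measures $\mu(t)$, which are Dirac measures in the ordinary case. Thus $\mu\in D$, and $\rho(z_j,z)\to0$ for $z=(x,\mu)$.

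Since $w_j\to0$, the pair $z$ satisfies (1.1) in integral form and all the constraints, and $J_0(z)\le-\gamma$. As $\rho(z,z^\circ)\le10\gamma/\delta$, this contradicts local optimality when $\gamma$ is small.

To smooth a functional that separates a point from $C$, we use the following operators. Let $\kappa\ge0$ be a trigonometric polynomial with exponents in $\Gamma$ and $M\{\kappa\}=1$. Put

$$(T\varphi)(t)\doteq M_s\{\kappa(s)\varphi(t+s)\}=M_s\{\kappa(s-t)\varphi(s)\}$$

The operator $T$ is positive, preserves constants and means, and introduces no new exponents. It commutes with differentiation on $X$, because the derivative of a bounded function has zero mean. Define $T\nu$ by $\langle T\nu,\phi\rangle=T\langle\nu,\phi\rangle$, $\phi\in C(U)$. Then $(Ty,T\nu)\in P$ whenever $(y,\nu)\in P$. On $Y$ we let $T$ act on the first and third components, leaving the second unchanged.

*Lemma 3.3.* Given $\epsilon>0$ and finitely many $w\in Y$, the polynomial $\kappa$ can be chosen so that $\|Tw-w\|\le\epsilon$ for these $w$, and

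$$\|T\mathcal L(y,\nu)-\mathcal L(Ty,T\nu)\|\le\epsilon\qquad\text{for all }(y,\nu)\in P$$

*Proof.* For $\varphi\in S_\Gamma$ put $m_\varphi(s)\doteq\|\varphi(\cdot+s)-\varphi\|_S$. By Fatou's lemma, for $y\in B_\Gamma$ with $\|y\|\le1$,

$$\|T(\varphi y)-\varphi Ty\|_S\le M\{\kappa m_\varphi\},\qquad\|T\varphi-\varphi\|_S\le M\{\kappa m_\varphi\}$$

For $\varphi\in B_\Gamma$ the same holds with the uniform norm throughout. Similarly, for all $\nu\in D_2(\Delta)$,

$$\|T\langle\nu,F^\circ\rangle-\langle T\nu,F^\circ\rangle\|\le M\{\kappa m_F\},\qquad m_F(s)\doteq\sup_{t,u}|F^\circ(t+s,u)-F^\circ(t,u)|$$

Apply these estimates to $A$, $a_i$, $b$, $\langle\mu^\circ,F^\circ\rangle$ and the components of the given $w$. For the second component of $\mathcal L$, use also $M\{T\varphi\}=M\{\varphi\}$. All the quantities in the lemma are then bounded by $M\{\kappa m\}$, where $m$ is a fixed finite sum of functions $m_\varphi$, $m_F$.

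We have $m(0)=0$, and approximation by trigonometric polynomials shows that $m\in B_\Gamma$. So $\max(0,\epsilon/2-m)\in B_\Gamma$ has a positive mean. Dividing by this mean, we obtain $\kappa_0\ge0$ with $M\{\kappa_0\}=1$ and $M\{\kappa_0m\}\le\epsilon/2$. It remains to approximate $\kappa_0$ uniformly by a non-negative trigonometric polynomial with exponents in $\Gamma$ and mean one.

**4.** We begin with the proof of Theorem 2.2. Let $0<\epsilon<1/4$. By Lemma 3.2, some point of norm at most $\epsilon$ lies outside the closure of $C$. The separation theorem gives $\psi\in Y^*$ with $\|\psi\|=1$ and $\psi\ge-\epsilon$ on $C$. Since $Q$ is a cone, $\psi\ge0$ on $Q$. It follows that

$$-\epsilon\le\psi(\Phi(z^\circ))\le0,\qquad\psi\ge-\epsilon\ \text{ on }\mathcal L(P)$$

Take $w^*$ with $\|w^*\|\le1$ and $\psi(w^*)\ge3/4$, and apply Lemma 3.3 to $w^*$ and $\Phi(z^\circ)$. We obtain

$$\psi T\ge-2\epsilon\ \text{ on }\mathcal L(P),\qquad\psi T\Phi(z^\circ)\ge-2\epsilon,\qquad\psi Tw^*\ge1/2\tag{4.1}$$

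The kernel $\kappa(s-t)$ is a finite sum of products of trigonometric polynomials in $s$ and in $t$. Therefore

$$\psi T(w^1,w^2,w^3)=M\{pw^1\}+\lambda w^2+M\{\eta w^3\}$$

where $p$ and $\eta$ are trigonometric polynomials with exponents in $\Gamma$. Here $\eta_i(s)=\psi(0,0,\kappa(s-\cdot)e_i)$, with $e_i$ the $i$th basis vector. Since $\psi\ge0$ on $Q$, we have $\eta\ge0$ and $\lambda\in\Lambda$.

Put $G\doteq\dot p+pA-\lambda a-\eta b$. Integration by parts gives

$$\psi T\mathcal L(y,\nu)=-M\{Gy\}-M\{H(t,\nu,p,\lambda)-H(t,\mu^\circ,p,\lambda)\}$$

The supremum of $M\{Gy\}$ over $y\in X$, $\|y\|\le1$, equals $M\{|G|\}$. For $G\in B_\Gamma$ this is seen by approximating $G^*/(|G|+\delta)$, $\delta>0$, by trigonometric polynomials, and it extends to $S_\Gamma$ by density. Taking first $\nu=\mu^\circ$ and then $y=0$ in (4.1), we find that the expressions in (2.5) and (2.6) lie in $[0,2\epsilon]$. The expression in (2.7) equals $\psi T\Phi(z^\circ)$ and lies in $[-2\epsilon,0]$.

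On any unit interval $I$ we have $\max_I|p|\le\int_I(|p|+|\dot p|)\,dt$. Hence $|M\{pw^1\}|\le M\{|p|+|\dot p|\}\|w^1\|_S$, and the last inequality in (4.1) yields

$$1/2\le|\lambda|+M\{|p|+|\dot p|+|\eta|\}\le c\big(|\lambda|+M\{|p|+|\eta|\}\big)+2\epsilon$$

with $c$ independent of $\epsilon$. Dividing $(\lambda,p,\eta)$ by $|\lambda|+M\{|p|+|\eta|\}$ and letting $\epsilon\to0$, we obtain Theorem 2.2.

To pass to exact multipliers, we define the *defect* of a triple $(\lambda,p,\eta)$ relative to a limit process as the non-negative measure

$$|dp+(pA-\lambda a)dt-d\eta\,b|+\Big[\max_\nu H(t,\nu,p,\lambda)-H(t,\mu^\circ,p,\lambda)-\sum_{i=1}^k\lambda_iJ_i\Big]dt-d\eta\,h^\circ$$

The defect vanishes exactly when the triple is a multiplier.

*Lemma 4.1.* Let $\omega^j\to\omega$ in $\Omega$. Suppose that, for every bounded interval $I$, the numbers $|\lambda^j|+\int_I|p^j|\,dt+|\eta^j|(I)$ are bounded and the defect of $(\lambda^j,p^j,\eta^j)$ relative to $\omega^j$ tends to zero on $I$. Then a subsequence converges to a multiplier of $\omega$. Here $p^j$ converges almost everywhere and locally boundedly, and $\eta^j$ converges on continuous functions of compact support. If $r=0$ and the defects are zero, $p^j$ converges locally uniformly.

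*Proof.* The first term of the defect shows that the variations of $p^j$ on $I$ are bounded. The $p^j$ are therefore uniformly bounded on $I$, and Helly's theorems give a convergent subsequence. The coefficients are uniformly bounded, and they converge as described before Definition 2.2. We can thus pass to the limit in (2.2) in the sense of distributions, in the square bracket in $L_1(I)$, and in $d\eta^jh^\circ$ on test functions. This gives (2.2)–(2.4). In the last case of the lemma the $p^j$ are Lipschitz on $I$ with a common constant.

*Proof of Theorem 2.1.* Take the triples of Theorem 2.2, identifying $\eta^j$ with the measure $\eta^jdt$. Fix $j$ and put $\varphi(t,u)\doteq H(t,\delta_u,p^j(t),\lambda^j)$. Let $\{v_i\}$ be a finite net in $U$, and let the weights $\alpha_i(t)$, with sum one, be proportional to $\exp(m\varphi(t,v_i))$. By (2.1), $\nu=\sum\alpha_i\delta_{v_i}$ belongs to $D_2(\Delta)$. For a fine net and large $m$, the function $\langle\nu,\varphi\rangle$ is uniformly close to $\max_u\varphi$. Hence the supremum in (2.6) is the mean of the pointwise maximum.

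By (2.5)–(2.7), the densities $e_j\in S_\Gamma$ of the defects relative to $\omega^\circ$ therefore satisfy $M\{e_j\}\le\sigma_j^2$ for some positive $\sigma_j\to0$. Introduce the Bohr a.p. functions

$$N_j(t)\doteq\int_{t-1}^{t+1}(1-|s-t|)\big(|\lambda^j|+|p^j(s)|+|\eta^j(s)|\big)ds,\qquad E_j(t)\doteq\int_Re^{-\sigma_j|s-t|}e_j(s)\,ds$$

We have $M\{N_j\}=1$ and $M\{E_j\}\le2\sigma_j$. So there is a point $s_j$ with $E_j(s_j)<3\sigma_jN_j(s_j)$. Let $t_j$ maximize $e^{-\sigma_j|t-s_j|}N_j(t)$. Then $N_j(t_j)>0$ and

$$N_j(t_j+t)\le e^{\sigma_j|t|}N_j(t_j),\qquad E_j(t_j)\le e^{\sigma_j|t_j-s_j|}E_j(s_j)\le3\sigma_jN_j(t_j)\tag{4.2}$$

Shift the $j$th triple by $t_j$ and divide it by $N_j(t_j)$. We may assume that $\omega^\circ_{t_j}\to\omega$. By (4.2), Lemma 4.1 applies and gives a multiplier $(\lambda,p,\eta)$ of $\omega$. The function

$$N(t)\doteq\lim_j\frac{N_j(t_j+t)}{N_j(t_j)}=\int_{t-1}^{t+1}(1-|s-t|)\big((|\lambda|+|p|)\,ds+d|\eta|\big)$$

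satisfies $N(0)=1$ and $N\le1$. The equality shows that the multiplier is non-zero. The inequality shows that $\int_I|p|\,dt+|\eta|(I)\le2$ for all unit intervals $I$. By (2.2), the variation of $p$ on these intervals is uniformly bounded, so $\|p\|<\infty$. This proves (a).

Now use the convergence $\omega_{-t_j}\to\omega^\circ$. If $\lambda\ne0$, apply Lemma 4.1 to the shifts of $(\lambda,p,\eta)$ by $-t_j$. The limit is a bounded multiplier of $z^\circ$ with the same $\lambda$. This proves (b), and also (c) when $\lambda\ne0$.

If $r=0$ and $\lambda=0$, then $p$ is a non-zero solution of a linear homogeneous system and vanishes nowhere. By Gronwall's inequality, the functions $p(t-t_j)/|p(-t_j)|$ are uniformly bounded on bounded intervals. Lemma 4.1 then gives a multiplier of $z^\circ$ with $|p(0)|=1$. Theorem 2.1 is proved.

*Proof of Theorem 2.3.* Let $(\lambda,p_1)$ and $(\lambda,p_2)$ be bounded multipliers of the same $\omega$, and let $q=p_1-p_2$. For almost all $t$, every point of $\operatorname{supp}\mu^\circ(t)$ maximizes both functions $u\mapsto H(t,\delta_u,p_i(t),\lambda)$. Their difference $qf^\circ$ is thus constant on this support, so $qg=0$ there. In the differentiable case, $q(f^\circ)'_u=0$ at the points of the support that are interior to $U$. Hence $q\in\mathcal N(\omega)$. Taking $\lambda=0$ and $p_2=0$, we see that $z^\circ$ is not singular if all the $\mathcal N(\omega)$ are trivial.

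Fix the row $\lambda\ne0$ from Theorem 2.1(b). Let $\Pi(\omega)$ be the convex set of those $p$ for which $(\lambda,p)$ is a bounded multiplier of $\omega$. We argue as in [11]. By Lemma 4.1 and the density of all orbits, $\Pi(\omega)$ is non-empty, and the minimum $m$ of $\|p\|$ on it is attained and is independent of $\omega$. For two minimizers,

$$|(p_1+p_2)/2|^2\le m^2-|p_1-p_2|^2/4$$

so $\inf|p_1-p_2|=0$, and therefore $p_1=p_2$.

Denote the unique minimizer by $p_\omega$. By Lemma 4.1 and uniqueness, $\pi(\omega)\doteq p_\omega(0)$ is continuous, and $p_{\omega^\circ}(t)=\pi(\omega^\circ_t)$. The continuous scalar functions on $\Omega$ whose restrictions to the orbit $\omega^\circ_t$ lie in $B_\Delta$ form a closed algebra containing the constants. By (2.1), this algebra contains the point evaluations of $F$, $h$, $x$ and the integrals $\int_I\langle\mu,\phi\rangle dt$, so it separates points. The Stone–Weierstrass theorem gives $p_{\omega^\circ}\in B_\Delta$.

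Finally, let $0\ne q\in\mathcal N(\omega)$ and $\omega_{s_j}\to\omega^\circ$. The shifts $q(\cdot+s_j)$ satisfy the equation $\dot p=-pA+\varphi_j$ of $z^\circ$, with $\|\varphi_j\|_S\to0$. In case (a), the first estimate in (2.8), which holds for any bounded right-hand side, gives $q=0$, a contradiction.

For case (b), note that $W$ depends continuously on $\omega$ in $\|\cdot\|_S$. (The shifts of $F'_u$ are relatively compact, so for interior $u$ they converge uniformly whenever those of $F$ do.) A subsequence of $q(\cdot+s_j)/|q(s_j)|$ then converges to a non-zero solution of the homogeneous adjoint system of $z^\circ$ that annihilates $W$ almost everywhere. This contradicts controllability. Theorem 2.3 is proved.

**5.** It remains to see how far these results can be improved. Let $l=r=0$, and let $z^\circ=(x^\circ,\delta_{u^\circ})$ be a process with $u^\circ\in B_\Delta$. Assume that $\Delta$ is not cyclic and contains the exponents of $f$ and $x^\circ$. Then $A$ and $g$ are Bohr a.p. Put $Lp\doteq\dot p+pA$.

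*Lemma 5.1.* If $z^\circ$ is singular, then for each $\epsilon>0$ there are a function $p$ with $p,\dot p\in B_\Delta$ and a compact interval $I$ such that

$$\|p\|=1,\qquad\|Lp\|\le\epsilon,\qquad p(t)g(t,u)\le\epsilon\ \text{ on }R\times U\tag{5.1}$$

and $\max_I|p-q|\ge1/4$ for every solution of $Lq=0$.

*Proof.* There are a uniform limit $(\hat A,\hat g)$ of shifts of $(A,g)$ and a bounded non-zero solution of $\dot q=-q\hat A$ with $q\hat g\le0$. Multiply this solution by a slowly varying smooth cut-off function with values in $[0,1]$, equal to one at a point where $|q|>\|q\|/2$. Shifting the product back and normalizing, we obtain a $C^1$ function $\pi$ of compact support that satisfies (5.1) with $\epsilon/2$.

Fix a period $\tau>0$ of some function $e^{i\gamma t}$ with $0\ne\gamma\in\Delta$. Since $\Delta$ is not cyclic, for each integer $m\ge1$ there is $\gamma_m\in\Delta$ with $e^{i\gamma_mm\tau}\ne1$. The function

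$$\vartheta(s)\doteq\|A(\cdot+s)-A\|+\sup_{t,u}|g(t+s,u)-g(t,u)|+\sum_{m\ge1}2^{-m}|e^{i\gamma_ms}-1|$$

belongs to $B_\Delta$, is even and subadditive, and vanishes at $m\tau$ only for $m=0$. For $0<\delta<\epsilon/2$ put

$$p_\delta(t)\doteq\sum_{m\in Z}c_\delta(m\tau)\,\pi(t-m\tau),\qquad c_\delta\doteq\max(0,1-\vartheta/\delta)\in B_\Delta$$

If $c_\delta(s)$ is replaced by $e^{i\gamma s}$, the sum becomes $e^{i\gamma t}$ times a $\tau$-periodic $C^1$ function. By approximation, $p_\delta,\dot p_\delta\in B_\Delta$.

If the terms with indices $m$ and $m'$ are both non-zero, then $\vartheta((m-m')\tau)<2\delta$. So for small $\delta$ the non-zero terms have disjoint supports, and $p_\delta$ satisfies (5.1). Moreover, $p_\delta\to\pi$ pointwise as $\delta\to0$.

Suppose that, along a sequence $\delta\to0$, there are solutions $q_\delta$ of $Lq=0$ with $\|p_\delta-q_\delta\|<1/3$. The bounded solutions form a finite-dimensional space, so a subsequence converges uniformly on $R$ to some $q$. Then $\|q-\pi\|\le1/3$, whence $\limsup_{t\to\infty}|q|\le1/3$. But almost periodicity gives $\limsup_{t\to\infty}|p_\delta|=1$, whence $\limsup_{t\to\infty}|q|\ge2/3$, a contradiction.

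Thus, for some small $\delta$, the function $p=p_\delta$ is at uniform distance at least $1/3$ from all solutions. If no interval $[-m,m]$ could serve as $I$, a locally uniform limit of solutions would lie within $1/4$ of $p$ on $R$, which is impossible.

*Theorem 5.1.* Under the assumptions of this section, the following are equivalent, for the ordinary as well as for the convexified problem:

(a) $z^\circ$ is not singular;

(b) for every $f_0$ that satisfies (A), has exponents in $\Delta$ and makes $z^\circ$ a local solution, $z^\circ$ has a bounded multiplier with $\lambda_0=1$.

If (a) fails, $f_0$ can be chosen so that $z^\circ$ is a global solution of both problems and Eq. (2.2) with $\lambda_0=1$ has no bounded solution.

*Proof.* By Theorem 2.1, (a) implies (b). Let $z^\circ$ be singular. Choose $p_j,I_j$ ($j\ge1$) successively by Lemma 5.1, with $\epsilon=\epsilon_j\le16^{-j}$. Take $\epsilon_j$ so small that the solution $y_j$ of $Ly=8^jLp_j$, $y(0)=0$, satisfies $|y_j|\le2^{-j}$ on $I_1\cup\dots\cup I_{j-1}$. Put $a_0\doteq\sum8^jLp_j\in B_\Delta$.

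If $Lp=a_0$, then $p-\sum_{i\le j}8^ip_i-\sum_{i>j}y_i$ solves the homogeneous equation. Therefore

$$\max_{I_j}|p|\ge8^j/4-8^j/7-1\to\infty$$

It remains to find $f_0$ with $f'_{0x}(t,x^\circ(t),u)=a_0(t)$ for which $z^\circ$ is optimal.

Write $\xi=x-x^\circ(t)$, $s=|\xi|$, $v=|u-u^\circ(t)|$, and take $\rho_0$ and $K$ as in Sec. 3. Let $w$ be a bounded, continuous, non-decreasing modulus of continuity for $f$ and $f'_x$ on $R\times K\times U$. For $s\le\rho_0$,

$$f(t,x,u)-\dot x^\circ=A\xi+g+\zeta,\qquad|g|\le w(v),\qquad|\zeta|\le s\,(w(s)+w(v))$$

and in particular $|f-\dot x^\circ|\le cs+w(v)$ with a constant $c$.

Choose $C^1$ functions $\chi_j:[0,\infty)\to[0,1]$ that equal one on some interval $[0,s_j]$, $s_j>0$, are supported where $s<\rho_0$ and $s+w(s)\le\epsilon_j$, and satisfy $|s\chi_j'(s)|\le\epsilon_j$. A slowly varying function of $\ln s$ will do. The derivative of $\Psi_j(t,x)\doteq\chi_j(s)\,p_j(t)\xi$ along $\dot x=f(t,x,u)$ is

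$$\dot\Psi_j=\chi_j\,[(Lp_j)\xi+p_jg+p_j\zeta]+s^{-1}\chi_j'\,(p_j\xi)\,\xi^*(f-\dot x^\circ)$$

Using (5.1), we obtain, on the whole of $R\times V\times U$,

$$\dot\Psi_j\le(Lp_j)\xi+s\alpha_j(s)+\beta_j(v)\tag{5.2}$$

$$\alpha_j(s)\doteq(1+c)\epsilon_j\min(1,s/s_j)+\min(\epsilon_j,w(s)),\qquad\beta_j(v)\doteq\min(\epsilon_j,w(v))+2\epsilon_jw(v)$$

The series $\alpha\doteq\sum8^j\alpha_j$ and $\beta\doteq\sum8^j\beta_j$ converge uniformly. Their sums are continuous and non-decreasing, and vanish at zero. Hence

$$f_0(t,x,u)\doteq a_0(t)\xi+\int_0^{2|\xi|}\alpha(s')\,ds'+\beta(|u-u^\circ(t)|)$$

satisfies (A), has exponents in $\Delta$ and has the required derivative. The integral in it is at least $s\alpha(s)$.

Along any convexified process $z$, the function $\Psi_j$ is bounded, so its derivative has zero mean. Integrate (5.2) with respect to $\mu(t)$, take means, multiply by $8^j$ and sum over $j$. This gives $J_0(z)\ge0=J_0(z^\circ)$, and the theorem is proved.

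*Remark 5.1.* Theorem 2.1 is false without (2.1). Take $\Delta=Z$, $U=[-1,1]^2$, $f_0=u_2$ and

$$\dot x=u_1+u_2\sum_{m\ge1}2^{-m}\cos(4^{-m}t)$$

For any process, the Fourier coefficient of $x$ at the exponent $4^{-m}$ has modulus $2^{m-1}|J_0|$. These coefficients are bounded, so $J_0=0$, and the process $x=0$, $u=0$ is optimal. For this process and for all its limit processes, $p$ is constant. The maximum condition, even in the mean and over constant controls only, gives $pu_1-\lambda_0u_2\le0$ on $U$. Thus $p=0$ and $\lambda_0=0$.

*Remark 5.2.* The limit process in Theorem 2.1(a) cannot be replaced by $z^\circ$ itself. Let $U$ be a point, $\Delta=R$, $x^\circ=0$ and

$$\dot x=-x\sum_{m\ge1}2^{-m}\sin(4^{-m}t)$$

The solutions of $Lq=0$ are the multiples of the unbounded function $q=\exp\sum2^m(1-\cos4^{-m}t)$, and $\ln q=o(|t|)$. Shift $q$ to a maximum point of $e^{-|t|/j}q(t)$, normalize it and let $j\to\infty$. By Lemma 4.1, the process is singular. With $f_0$ from Theorem 5.1, it is optimal and has no non-zero bounded multiplier.

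*Remark 5.3.* In Theorem 2.1(b), boundedness cannot be replaced by Bohr almost periodicity. Johnson [14] constructed scalar Bohr a.p. functions $A$ and $a_0$ for which $\dot p=-Ap+a_0$ has a bounded solution $p$ but no Bohr a.p. solution. Take $\Delta=R$, $U=[-1,1]$ and

$$\dot x=A(t)x+u,\qquad f_0=a_0(t)x+\|p\|\,|u|$$

Then $f_0-d(px)/dt=\|p\|\,|u|-pu\ge0$, so the process $x=0$, $u=0$ is optimal. It is not singular, because (2.3) with $\lambda_0=0$ forces the adjoint function to vanish. Every non-zero multiplier thus has $\lambda_0>0$, and its adjoint function is not Bohr a.p.
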